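# Decomposable score metrics are penalized likelihoods: a finite-sample converse

Claude

*Autonomous unpublished manuscript*

In the algebraic approach to learning Bayesian networks [Studený 2002], a *regular score metric* is an affine function of the standard structural imset. Its coefficients form a *data vector*, computed from marginal tables. The algebra does not restrict how that vector is computed. This paper asks which choices can actually learn a network.

A metric has *resolution* $\rho$ if, given $d$ records, it prefers with high probability any correct graph to any graph whose model is at squared Hellinger distance at least $\rho/d$ from the truth. We prove that the local terms of such a metric are, up to a common positive factor, those of the **maximized log-likelihood, with an error of order $\rho$** in probability. This holds at every sample size, and the converse holds too. A metric that learns at the optimal rate is therefore the log-likelihood up to a bounded term. A metric as powerful as BIC is BIC up to a term of order $\ln d$.

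The result concerns discrete data and decomposable metrics that ignore the order of the records. The graphs have at most $k\ge2$ parents per node. There are at least $k+5$ variables, of which at least $k+2$ have the largest number of values. The error probability must be small enough for all distributions, including those with zeros. No formula, continuity, limit or score equivalence is assumed.

## Bayesian networks and score metrics

- $N$ is a finite set of nodes, with sample spaces $\mathbf X_i=\{0,\dots,r_i-1\}$, where $2\le r_i\le r$.
- $\mathsf{DAGS}(N,k)$ is the class of acyclic directed graphs over $N$ with at most $k$ parents per node.
- $\mathcal M(G)$ is the class of distributions on $\mathbf X_N$ that factorize according to $G$, zeros being allowed. The graph $G$ is *correct* for $P$ if $P\in\mathcal M(G)$.
- The data $D$ are $d$ independent records from $P$, with empirical distribution $\hat P$.

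A score metric is *decomposable* if

$$S(G,D)=\sum_{i\in N}s_{i|pa(i)}\big(D_{\{i\}\cup pa(i)}\big).$$

It is *order-invariant* if each $s_{i|B}$ depends only on the contingency table of $\{i\}\cup B$. Comparisons of graphs involve only the *gains*

$$g(i|B)=s_{i|B}-s_{i|\emptyset},\qquad g(G)=\sum_i g(i|pa(i)).$$

The gains of the maximized log-likelihood $\mathsf{MLL}$ are denoted by $L(i|B)$. Thus $L(i|B)$ is $d$ times the empirical mutual information between $i$ and $B$.

## Resolution of a score metric

Put $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We say that $S$ has *resolution* $(\rho,\alpha)$ if, for all $G,H\in\mathsf{DAGS}(N,k)$ and all $P$,

$$P\in\mathcal M(G),\quad d\cdot h^2(P,\mathcal M(H))\ge\rho\quad\Longrightarrow\quad \Pr\{S(G,D)>S(H,D)\}\ge1-\alpha .$$

This is a finite-sample form of the first half of consistency in the sense of [Chickering 2002]. It says nothing about how two correct graphs, or two incorrect ones, are ranked. Samples from distributions at squared distance $o(1/d)$ cannot be told apart, so bounded $\rho$ is the best possible rate.

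## Main result

**Theorem 1** For all $k\ge2$, $r\ge2$ and $\beta>0$ there are $\alpha>0$ and $C<\infty$ with the following property. Let $|N|\ge k+5$, and let $\max_i r_i$ be attained at $k+2$ or more nodes. Let $d\ge1$ and $\rho\ge1$. If a decomposable order-invariant metric has resolution $(\rho,\alpha)$, then there is $\lambda>0$ such that

$$\Pr\big\{\,|g(i|B)/\lambda-L(i|B)|>C\rho\,\big\}\le\beta$$

for every $P$, every $i\in N$ and every $B\subseteq N\setminus\{i\}$ with $|B|\le k$.

The constants do not depend on $d$, $\rho$, $|N|$ or the metric. The converse is easy.

**Theorem 2** Suppose that a decomposable metric satisfies $\Pr\{|g(i|B)/\lambda-L(i|B)|>R\}\le\beta$ for some $\lambda>0$ and all $P,i,B$ as above. Then it has resolution $(\rho,\alpha)$ with

$$\rho=4|N|R+5|\mathbf X_N|/\beta,\qquad \alpha=(2|N|+1)\beta .$$

*Proof.* Put $Z=d\,\mathrm{KL}(\hat P\|P)$ and $\Delta(G)=d\min_{Q\in\mathcal M(G)}\mathrm{KL}(\hat P\|Q)$. Then $\mathsf{MLL}(G,D)+\Delta(G)$ does not depend on $G$. The bound $\mathrm{KL}\le\chi^2$ gives $\mathsf EZ\le|\mathbf X_N|$.

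Let $G,H,P$ be as in the definition of resolution. The bound $h^2\le\mathrm{KL}$ and the triangle inequality give

$$\Delta(G)\le Z,\qquad \Delta(H)\ge\rho/2-Z. \tag{1}$$

With probability at least $1-\alpha$, we have $Z\le|\mathbf X_N|/\beta$ and all $2|N|$ local errors are at most $R$. In that case $(S(G,D)-S(H,D))/\lambda\ge\rho/2-2Z-2|N|R>0$. $\square$

Taking $\mathsf{MLL}$ plus any bounded multiple of $\rho$ per arrow shows that the order $\rho$ in Theorem 1 cannot be improved.

Earlier results on scores run in the direction of Theorem 2. Penalized likelihoods and Bayesian metrics are consistent [Schwarz 1978], [Haughton 1988], [Chickering 2002]. For logarithmic scores, local changes coincide with statistics for testing conditional independence [Cowell 2001].

The closest converses known to us are axiomatic. Entropy is characterized by additivity, subadditivity and mild further conditions in [Aczél et al. 1974]. Logarithmic loss is characterized by a data processing axiom, for at least three outcomes, in [Jiao et al. 2015]. Both assume exact properties of a functional of the distribution. Here the only input is the error probability of a statistic at one sample size.

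The proof uses the self-correction method of [Blum et al. 1993], in an approximate form similar to [Ergün et al. 2001]. It also uses the halving argument of [Hyers 1941] and the averaging argument of [Tverberg 1958].

## Conventions for the proof

Suppose that Theorem 1 fails for some $k,r,\beta$. Then for every integer $\nu$ there is an instance with $\alpha=1/\nu$ for which no $\lambda$ works with $C=\nu$.

If $d/\rho$ were bounded along a subsequence, then $\lambda=1+\max|g|$ would work with a fixed $C$, because $L\le d\ln r$. Hence $d/\rho\to\infty$, and in particular $d\to\infty$.

All statements below concern large $\nu$. They are **uniform** over the distributions and nodes involved.

- $Y=O_P(a)$ means that for each $\beta'>0$ there is $C$ with $\Pr\{|Y|>Ca\}\le\beta'$ for large $\nu$.
- $Y\approx Y'$ means that there is a fixed $C$ with $\Pr\{|Y-Y'|>Cq\}\to0$. The unit $q>0$ is defined in the next section.
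- A *bit* is a random variable with values in $\{0,1\}$. It can be placed at any node. Nodes that are not mentioned are constant and isolated.

It suffices to find $\lambda>0$ with $g(i|B)/\lambda-L(i|B)=O_P(\rho)$. Three elementary facts will be used.

**Observation 1**

**(a)** Suppose that $H$ implies $y\perp\!\!\!\perp z\,|\,A$. Put $p_{ij}=P(y=i,z=j,A=a)$ for a fixed configuration $a$. If $p_{01}=0$, then $h^2(P,\mathcal M(H))\ge p_{00}p_{11}$.

**(b)** If $d\,\chi^2(P'\|P)\le c$, then every event $E$ satisfies $\Pr_{P'}(E)^2\le e^c\Pr_P(E)$. For bounded $c$, statements of type $\approx$ or $O_P$ therefore pass from $P$ to $P'$.

**(c)** Let $Y$ be an affine function of multinomial counts whose means are all at least 1. If $\Pr\{|Y|>\eta\}<1/128$, then $\mathsf EY^2\le2\eta^2$.

*Proof.* (a) Marginalization does not increase $h$. For $Q\in\mathcal M(H)$, the corresponding $2\times2$ matrix of square roots has rank at most one. The distance of $(\sqrt{p_{ij}})$ from such matrices is its smaller singular value. This is at least the absolute value of its determinant, since the larger singular value is at most 1.

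(b) Apply the Cauchy–Schwarz inequality and $(1+\chi^2)^d\le e^c$.

(c) Write $Y-\mathsf EY$ as a sum of $d$ independent centred terms, each equal to $w_j$ on cell $j$. Let $\mu_j\ge1$ be the cell means. The variance is $\sigma^2=\sum\mu_jw_j^2$, and the fourth central moment is at most $3\sigma^4+\sum\mu_jw_j^4\le4\sigma^4$. Hence $\mathsf EY^4\le32(\mathsf EY^2)^2$. Unless $Y=0$, the Paley–Zygmund inequality gives $\Pr\{Y^2>\mathsf EY^2/2\}\ge1/128$. $\square$

## Ties between correct DAGs

Put $\varepsilon=4\rho/d$. Let $W$ be the distribution of two bits $(y,x)$ given by

$$W(0,0)=\tfrac12,\qquad W(0,1)=0,\qquad W(1,0)=\tfrac12-\varepsilon,\qquad W(1,1)=\varepsilon .$$

By Observation 1(a), $W$ is at squared distance at least $\varepsilon/2$ from independence. So $g(x|y)>0$ with probability at least $1-\alpha$.

For each placement of $(y,x)$, choose a median of $g(x|y)$ under $W$. Let $q$ be the largest of these medians. Then $q>0$.

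**Observation 2** If $G$ and $H$ are DAGs on the same set of at most $k+3$ nodes, with at most $k$ parents per node, and both are correct, then $g(G)\approx g(H)$.

*Proof.* Place $W$ on two further nodes, independently of the rest. The graph $G$ with the arrow $y\to x$ added is correct, while $H$ makes $y$ and $x$ independent. Thus $g(G)+g(x|y)>g(H)$ with probability at least $1-\alpha$.

The event $g(x|y)\le q$ has probability at least $1/2$ and is independent of the data on the other nodes. Hence $\Pr\{g(H)-g(G)\ge q\}\le2\alpha$. Now exchange $G$ and $H$. $\square$

Four consequences follow. Whenever a set $T$ serves as a parent set, both graphs contain the same complete DAG on $T$.

**T1** If $T'\subseteq T$, $|T|\le k$ and $b\perp\!\!\!\perp T\setminus T'\,|\,T'$, then $g(b|T)\approx g(b|T')$. In particular $g(b|T)\approx0$ when $b$ is independent of $T$.

**T2** $g(b|a)\approx g(a|b)$ and $g(a|c)+g(b|ac)\approx g(b|c)+g(a|bc)$. These compare complete DAGs.

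**T3** For bits $a$ and $b$, the gain $g(b|a)$ does not depend on their placement, up to $\approx$. Indeed, if $a'$ is a copy of $a$, then $a'\leftarrow a\to b$ and $a\to a'\to b$ are both correct. This moves the parent, and T2 then allows the child to be moved.

Write $[b|a]$ for the gain at one fixed pair of nodes, evaluated on the table of $(b,a)$.

**T4** If a bit $b$ is a function of a pair $T$ of bits, then $g(b|T)\approx[b|b]$. Indeed, for a copy $b'$ of $b$, both $b'\leftarrow T\to b$ and $T\to b'\to b$ are correct.

## Reduction to two counts

The next tie lets us alter a variable in one parent configuration at a time.

**Observation 3** Let $1\le|T|\le k$, let $f$ be the indicator of one configuration of $T$, and let $b'=b\cdot(1-f)$. Place $f$ and $b'$ at further nodes. Then

$$g(b|T)-g(b'|T)\approx g(b|f)-g(b'|f).$$

*Proof.* Let $G$ consist of a complete DAG on $T$ and the arrows $T\to f$, $T\to b$, $\{b,f\}\to b'$. Let $H$ be obtained by exchanging $b$ and $b'$.

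Both graphs are correct, since $b=b'$ when $f=0$ and $T$ is constant when $f=1$. Therefore

$$g(b|T)+g(b'|bf)\approx g(b'|T)+g(b|b'f).$$

Subtract the instance of T2 for $b,b',f$. $\square$

Now let $b$ be a bit and put $o=bf$. The difference $[o|o]-[o|f]$ depends only on

$$u=\#\{f=1,\ b=0\},\qquad v=\#\{f=1,\ b=1\}.$$

Denote it by $\kappa(u,v)$. This defines $\kappa$ for all non-negative integers with $u+v\le d$.

By definition $\kappa(0,v)=0$. By T1, $\kappa(u,0)\approx0$ when $u$ is any cell count, and $\kappa(u,v)\approx[b|b]$ when $f\equiv1$.

**Observation 4** Let $b$ be a bit and $|T|\le k$. Let $n_t$ be the pair of counts of $b=0$ and $b=1$ among the records with $T=t$. Then

$$g(b|T)\approx\kappa\Big(\sum_t n_t\Big)-\sum_t\kappa(n_t).$$

*Proof.* Assume $T\neq\emptyset$, the other case being trivial. With $f,b',o$ as above, consider the graphs

$$f\to b,\ \{b,f\}\to b',\ \{b,f\}\to o\qquad\text{and}\qquad f\to b',\ f\to o,\ \{b',o\}\to b .$$

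The first is clearly correct. So is the second, because one of $b',o$ vanishes for each value of $f$, and $b=b'+o$. Observation 2, T3 and T4 give

$$g(b|f)+[b'|b']+[o|o]\approx g(b'|f)+[o|f]+[b|b].$$

If $f$ indicates the configuration $t$, Observation 3 now yields

$$g(b|T)-[b|b]\approx g(b'|T)-[b'|b']-\kappa(n_t).$$

Apply this successively to the at most $r^k$ configurations. The final bit is constant, so its terms are $\approx0$. Finally, $[b|b]\approx\kappa(\sum_t n_t)$. $\square$

Take bits $a,b,c$ with $a=b=0$ whenever $c=0$. Put $n_{ij}=\#\{c=1,a=i,b=j\}$. The means of these four counts can be any non-negative numbers with sum at most $d$.

If the table of means has rank at most one, T1 gives $g(b|ac)\approx g(b|c)$. By Observation 4,

$$\kappa(n_{00},n_{01})+\kappa(n_{10},n_{11})\approx\kappa(n_{00}+n_{10},\,n_{01}+n_{11}). \tag{2}$$

For arbitrary means, T2 and Observation 4 show that

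$$\kappa(n_{00}+n_{01},\,n_{10}+n_{11})+\kappa(n_{00},n_{01})+\kappa(n_{10},n_{11})$$

is invariant, up to $\approx$, under transposition of the table. First let $n_{10}$ vanish, and then let $n_{00}$ and $n_{11}$ vanish. For counts $u,v,w$ of disjoint cells this gives

$$\kappa(u+v,w)+\kappa(u,v)\approx\kappa(u,v+w)+\kappa(v,w),\qquad \kappa(u,v)\approx\kappa(v,u). \tag{3}$$

## Linearization

Relations (2) and (3) hold only for most tables. Moreover, their terms may fluctuate by much more than $q$, so one cannot simply replace the terms by their medians. We first show that the fluctuations are affine in the counts.

For $x=(x_1,x_2)$ write $|x|=x_1+x_2$. Let $n(x)$ be the pair of counts of two disjoint cells with means $x_1,x_2$.

**Observation 5** For $x_1,x_2\ge1$ and $|x|\le d/4$ there are affine functions $\ell_x$ such that

$$\kappa(n(x))\approx\ell_x(n(x)).$$

They can be chosen to depend only on the integer parts of $x_1,x_2$.

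*Proof.* By Observation 1(b), it suffices to treat integer $x$. Fix $R\ge1$ and put

$$a_i=\max(0,\lceil x_i-R\sqrt{x_i}\,\rceil),\qquad l_i=\lceil2R\sqrt{x_i}\,\rceil .$$

Consider the integer boxes

$$Q=\prod_i[a_i,a_i+l_i],\qquad V=\prod_i[0,2l_i],\qquad Q^+=Q+V .$$

Chebyshev's inequality gives $\Pr\{n(x)\notin Q\}\le2/R^2$.

Multinomial counts are independent Poisson counts conditioned on their sum. By Stirling's formula, a Poisson variable with mean $\mu\ge1$ has atoms of size $O(\mu^{-1/2})$. Its atoms are of exactly that order at non-negative integers within $O(R\sqrt\mu)$ of $\mu$, with constants depending on $R$. Two bounds follow.

- Each value of $n(x)$ has probability at most $C_R/|Q|$.
- For four cells with means $x,x$, each point of $Q^+\times Q^+$ has probability at least $c_R/|Q|^2$. Here the remaining cell has mean at least $d/2$.

By (2), there is $\eta=Cq$, with $C$ independent of $R$, such that

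$$|\kappa(c)+\kappa(c')-\kappa(c+c')|\le\eta$$

for all but $o(|Q|^2)$ pairs $c,c'\in Q^+$.

Fix $y\in V$ and put $Q_y=Q^+\cap(Q^+-y)$, which contains $Q$. The pairs $(c+y,c')$ and $(c,c'+y)$ have the same sum. So the increments of $\kappa$ along $y$ at $c$ and at $c'$ differ by at most $2\eta$, for all but $o(|Q|^2)$ pairs in $Q_y$. Fixing a suitable $c'$ gives a number $\psi(y)$ with

$$|\kappa(c+y)-\kappa(c)-\psi(y)|\le2\eta\quad\text{for all but }o(|Q|)\text{ points }c\in Q_y . \tag{4}$$

This is uniform in $y$. Let $y,y',y+y'\in V$. Choose $c\in Q$ so that (4) holds for $(c,y)$, $(c+y,y')$ and $(c,y+y')$. Then

$$|\psi(y+y')-\psi(y)-\psi(y')|\le6\eta .$$

A function on $\{0,\dots,M\}$ that is additive up to $\eta'$ lies within $3\eta'$ of a linear function. To see this, subtract a linear function so that it vanishes at $M$. Let its largest modulus $m$ occur at $j$. If $2j\le M$, doubling $j$ gives $m\ge2m-\eta'$. Otherwise, doubling $M-j$ gives $m\ge2(m-\eta')-\eta'$.

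Applying this on both axes, we find a linear function $\ell$ within $42\eta$ of $\psi$ on $V$. By (4),

$$|\kappa(c^*)-\kappa(c)-\ell(c^*-c)|\le44\eta$$

for all but $o(|Q|^2)$ pairs $c\in Q$, $c^*\in Q+(l_1,l_2)$. Fix a suitable $c^*$ and put $\ell_x(c)=\kappa(c^*)-\ell(c^*-c)$. Then

$$\Pr\{|\kappa(n(x))-\ell_x(n(x))|>44\eta\}\le2/R^2+o(1).$$

Since $\eta$ does not depend on $R$, it remains to let $R$ grow sufficiently slowly with $\nu$. $\square$

Put $M=d/4$ and define $\varphi(x)=\ell_x(x)$ on

$$\Omega_M=\{x:\ x_1,x_2\ge1,\ |x|\le M\}.$$

This function is bounded and Borel. Substitute the functions $\ell_x$ into (2) and (3). Each relation then says that an affine function of the counts is $\approx0$, so its mean is $O(q)$ by Observation 1(c).

Hence there is $\eta=O(q)$ such that, whenever all arguments lie in $\Omega_M$,

$$\begin{aligned}
&|\varphi(x+x')-\varphi(x)-\varphi(x')|\le\eta\quad\text{for parallel }x,x',\\
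&|\varphi(u+v,w)+\varphi(u,v)-\varphi(u,v+w)-\varphi(v,w)|\le\eta,\\
&|\varphi(u,v)-\varphi(v,u)|\le\eta .
\end{aligned}\tag{5}$$

## The fundamental equation

The function

$$\Lambda(u,v)=(u+v)\ln(u+v)-u\ln u-v\ln v$$

satisfies (5) with $\eta=0$. We need stability of this solution with no loss as $M$ grows.

**Observation 6** There are absolute constants $M_0$ and $C$ such that, for $M\ge M_0$, every bounded Borel solution of (5) satisfies $|\varphi-\lambda\Lambda|\le C\eta$ on $\Omega_M$ for some $\lambda\in\mathbb R$.

*Proof.* Subtract a multiple of $\Lambda$ so that $\varphi(M/2,M/2)=0$. If the claim fails, rescaling gives a sequence of such solutions with $M\to\infty$, $\eta\to0$ and $\sup|\varphi|=1$.

**A. The supremum is controlled in the interior.** Let $m_0$ be the supremum of $|\varphi|$ over $u,v\ge M/8$. If $|x|\le M/2$, doubling gives $|\varphi(x)|\le(1+\eta)/2$.

Suppose that $u+v>M/2$ and $u<M/8$. Then $w=v-M/4$ exceeds $M/8$, and

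$$\varphi(u,v)=\varphi(u,M/4)+\varphi(u+M/4,w)-\varphi(M/4,w)+O(\eta).$$

The case $v<M/8$ follows by symmetry. Altogether $1\le\frac12+2m_0+O(\eta)$, so $\liminf m_0\ge1/4$.

**B. Homogeneity.** For $4/M\le p\le1-4/M$ put

$$s(p)=\varphi(Mp,M(1-p)),\qquad e(t)=\varphi(tMp,tM(1-p))-t\,s(p).$$

The function $e$ is defined on an interval $[t_0,1]$ with $t_0\le1/4$. It is additive up to $\eta$, and $e(1)=0$. Hence $e(1/2)$ and $e(1/4)$ are $O(\eta)$.

Let $E=\sup|e|$. For $t\le1/2$, doubling gives $|e(t)|\le(E+\eta)/2$. Any $t>1/2$ is brought into $[1/4,1/2]$ by subtracting $1/4$ or $1/2$. So $E\le E/2+O(\eta)$, and $E=O(\eta)$.

**C. Compactness.** Apply (5) to $(u,v,w)=M(x,1-x-y,y)$. On compact subsets of $\{x,y>0,\ x+y<1\}$, part B and symmetry give

$$s(x)+(1-x)\,s\Big(\frac y{1-x}\Big)=s(y)+(1-y)\,s\Big(\frac x{1-y}\Big)+O(\eta). \tag{6}$$

Fix a small $\delta>0$, let $x\in[4\delta,1-4\delta]$, and integrate over $y\in[\delta,2\delta]$. The two composite terms become

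$$(1-x)^2\int_{\delta/(1-x)}^{2\delta/(1-x)}s(t)\,dt\qquad\text{and}\qquad x^2\int_{x/(1-\delta)}^{x/(1-2\delta)}s(t)\,t^{-3}\,dt .$$

Since $|s|\le1$, both are Lipschitz in $x$, with constants depending only on $\delta$. Thus $s$ lies within $O(\eta)$ of a uniformly Lipschitz function on each such interval.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $(0,1)$. The limit $s$ is bounded and continuous, satisfies $s(p)=s(1-p)$ and $s(1/2)=0$, and solves (6) exactly. With $s(0)=s(1)=0$, the equation extends to all $x,y\in[0,1)$ with $x+y\le1$.

Every integrable symmetric solution of this equation is a multiple of the binary entropy function [Tverberg 1958]. Hence $s=0$. By part B, $m_0\to0$ along the subsequence, which contradicts part A. $\square$

From now on $\lambda$ is the real number for which $\ell_x(x)=\lambda\Lambda(x)+O(q)$ on $\Omega_{d/4}$.

## Return to the data

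**Observation 7** For all $P$, $b$ and $T$ with $|T|\le k$,

$$g(b|T)=\lambda L(b|T)+O_P(q+|\lambda|).$$

*Proof.* We first show that

$$\kappa(n(x))=\lambda\Lambda(n(x))+O_P(q+|\lambda|)\qquad\text{for all }x_1,x_2\ge0,\ |x|\le d. \tag{7}$$

For positive $x$, let $\Lambda_x(c)=\sum_ic_i\ln(|x|/x_i)$ be the tangent function of $\Lambda$ at $x$. The inequality $\ln t\le t-1$ gives

$$0\le\Lambda_x(c)-\Lambda(c)\le\sum_i(c_i-x_i)^2/x_i . \tag{8}$$

In particular, this difference has expectation at most 2 at $c=n(x)$.

**A. Small cells.** Suppose that $x_1,x_2\ge1$ and $|x|\le d/5$. Let $x'$ be obtained by increasing one coordinate $x_i$ by $\sqrt{x_i}$. By Observation 1(b), both $\ell_x$ and $\ell_{x'}$ approximate $\kappa$ at $n(x)$. By Observation 1(c), their difference has mean and standard deviation $O(q)$.

An affine function of $n(x)$ with slopes $a_i$ has variance at least $(1-|x|/d)\sum_ia_i^2x_i$. Hence

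$$\ell_x(x')=\ell_{x'}(x')+O(q)=\lambda\Lambda(x')+O(q).$$

By (8), the affine function $\ell_x-\lambda\Lambda_x$ is $O(q+|\lambda|)$ at $x$ and at both points $x'$. It is therefore $O_P(q+|\lambda|)$ at $n(x)$. Together with (8), this proves (7) for these $x$.

Observation 1(b) removes the condition $x_i\ge1$ when $|x|\le d/8$: raise the small means to 1.

**B. Arbitrary cells.** Assign each record independently and uniformly to one of eight groups. Then $n(x)$ is a sum of eight pairs, each distributed as $n(x/8)$. Seven applications of (2) show that $\kappa$ is additive over these pairs up to $\approx$.

The function $\Lambda$ is additive over them up to $O_P(1)$, by (8) and the linearity of $\Lambda_x=\Lambda_{x/8}$. If some $x_i$ is zero, all the values of $\Lambda$ vanish. This proves (7).

**C. Gains.** For a bit $b$ one has $L(b|T)=\Lambda(\sum_tn_t)-\sum_t\Lambda(n_t)$. So the claim for bits follows from (7) and Observation 4. By T2, it also holds for $g(b|f)$ when $b$ is arbitrary and $f$ is a bit.

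Let $b$ and $T$ be arbitrary. The relation in Observation 3 holds exactly for $L$, because $L(b|T)-L(b|f)$ involves only the records with $f=0$. Therefore $g(b|T)-\lambda L(b|T)$ changes by $O_P(q+|\lambda|)$ when $b$ is replaced by $b'$.

A node large enough to carry $b'$ always exists outside $T\cup\{b\}$, since $k+2$ nodes have the largest sample space. After at most $r^k$ replacements the variable is constant, and T1 applies. $\square$

## The scale factor

It remains to show that $\lambda>0$ and $q=O(\lambda\rho)$. Ties are of no use here, because each costs an error of order $q$. We use comparisons that cost nothing.

Fix an integer $m$. Let $x_1,\dots,x_m,e_1,\dots,e_m$ be independent bits, each equal to 1 with probability $\varepsilon$. Put

$$z_0=0,\qquad z_j=z_{j-1}\vee x_j\vee e_j .$$

Let $y=1$ when $z_m=1$. Otherwise draw $y$ independently, with a bias chosen so that $\Pr\{y=0\}=1/2$. Each pair $(y,x_j)$ then has distribution $W$.

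In the $j$-th comparison, place $(y,x_j)$ at the pair of nodes that defines $q$. Let the $z_j$ alternate between two further nodes. Compare

$$G:\ \{z_{j-1},x_j\}\to z_j\to y\qquad\text{with}\qquad H:\ z_{j-1}\to y\to x_j,\ \ \{z_{j-1},x_j\}\to z_j .$$

The graph $G$ is correct, since $z_j=1$ forces $y=1$ and $z_j=0$ forces $z_{j-1}=x_j=0$.

The graph $H$ implies $y\perp\!\!\!\perp z_j\,|\,\{z_{j-1},x_j\}$. In the configuration $z_{j-1}=x_j=0$ we have $p_{00}=1/2$, $p_{01}=0$ and $p_{11}\ge\varepsilon/2$. By Observation 1(a), the squared distance from $\mathcal M(H)$ is at least $\varepsilon/4=\rho/d$.

So $g(y|z_j)>g(y|z_{j-1})+g(x_j|y)$ with probability at least $1-\alpha$. Summing over $j$, we obtain, with probability tending to one,

$$g(y|z_m)-g(y|z_0)>\sum_{j=1}^m g(x_j|y). \tag{9}$$

Each term on the right is positive with probability tending to one, and is at least $q$ with probability at least $1/2$. The expected number of terms that reach $q$ is thus at least $m/2$. Hence the sum is at least $mq/4$ with probability at least $1/3-o(1)$.

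On the left, $L(y|z_0)=0$. Let $w$ be the number of records with $z_m=1$, so that $\mathsf Ew\le8m\rho$. With probability tending to one, at least $d/3$ records have $y=1$ and $z_m=0$. Since $\partial\Lambda/\partial v=\ln((u+v)/v)$, we then have $L(y|z_m)\le w\ln3$.

Observation 7 and (9) now give

$$mq/4\le C\,(|\lambda|m\rho+q+|\lambda|),$$

where $C$ does not depend on $m$. Choosing $m\ge8C$ yields $q=O(|\lambda|\rho)$. In particular $\lambda\ne0$, and

$$g(i|B)/\lambda-L(i|B)=O_P(\rho).$$

Finally, take two equal fair bits. With probability tending to one, their gain is positive and $L\ge d/2$. As $d/\rho\to\infty$, this forces $\lambda>0$. This contradicts the choice of the instances and **proves Theorem 1**. $\square$

## Change in score

**Observation 8** Fix $N$, $k$ and the sample spaces as in Theorem 1, and let $1\le\rho_d=o(d)$. For a sequence of decomposable order-invariant metrics, the following are equivalent.

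- For every $\alpha>0$, the metrics have resolution $(O(\rho_d),\alpha)$.
- There are $\lambda_d>0$ such that $g(i|B)/\lambda_d=L(i|B)+O_P(\rho_d)$ for all $|B|\le k$, uniformly in $P$.

*Proof.* In view of Theorems 1 and 2, we only need to choose $\lambda_d$ independently of $\beta$. Evaluation at two equal fair bits shows that the factors for any two values $\beta\le1/4$ have ratio $1+O(\rho_d/d)$. Since $L\le d\ln r$, they are interchangeable. $\square$

In algebraic terms, let $u_G$ be the standard structural imset of $G$. Let $t_D(A)$ be $-d$ times the empirical entropy of $A$. Every such metric satisfies

$$S(G,D)=constant(D)-\lambda_d\,\langle t_D,u_G\rangle+O_P(\lambda_d\rho_d).$$

Score equivalence is thus automatic to this precision. The change caused by adding one arrow is $\lambda_d\langle t_D,u_{\langle a,b|C\rangle}\rangle+O_P(\lambda_d\rho_d)$ for the corresponding elementary imset. Its main term is a multiple of the likelihood ratio statistic for $a\perp\!\!\!\perp b\,|\,C$.

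Theorem 1 also fixes the least possible influence of a single record.

**Observation 9** In the situation of Theorem 1 with $\beta=1/4$, let $d/\rho$ exceed a suitable constant. Then some change of one record changes a gain by at least $\frac13\lambda\ln(d/\rho)$. This order is attained by a metric whose gains differ from $L$ by $O(\rho)$.

*Proof.* For two constant bits the gain is at most $C\lambda\rho$ in modulus. Put $m=\sqrt{d\rho}$ and take two equal bits with mean $m/d$. With positive probability, the number $w$ of ones lies in $[m/2,2m]$ and the gain is at least $\lambda(w\ln(d/w)-C\rho)$. The two databases differ in $w$ records, which gives the lower bound.

For the last claim, write $\mathsf{MLL}$ in terms of the cell values $n\ln n$ and replace these by $n\ln\max(n,\rho)$. Each value changes by at most $\rho$. Successive differences of the new function lie between $\ln\rho$ and $1+\ln d$. $\square$

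## Examples of score metrics

By Theorem 2, AIC has resolution $O(1)$ and BIC has resolution $O(\ln d)$. The next four metrics show why Theorem 1 needs hypotheses of the kind imposed. In each example, $N$ and $\alpha$ are fixed.

**Forests.** For $k=1$, take the gain $L+L^2/d$. The sorted weights of a maximum-weight forest dominate those of any other forest term by term. So the shortfall of a forest from the optimum is between $1$ and $1+2\ln r$ times its shortfall under $\mathsf{MLL}$. By (1), the resolution is $O(1)$. Yet the gain is not within $o(d)$ of a multiple of $L$.

**Order of the records.** Compute $\mathsf{MLL}$ from the first half of the data. The resolution is $O(1)$. For a positive dependent pair, however, the second half causes fluctuations of order $\sqrt d$ in $L$ that the metric does not see.

**Positive distributions only.** Let all variables be binary, and let $\hat P_G$ be the maximum likelihood estimate in $\mathcal M(G)$. Consider the regular metric

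$$\mathsf{MLL}(G,D)+\sqrt d\cdot\frac1{|\mathbf X_N|}\sum_x\ln\hat P_G(x),$$

where logarithms of zero marginal frequencies are replaced by zero.

Restrict attention to distributions with all probabilities at least $\delta>0$. By Pinsker's inequality, with probability tending to one the metric equals $constant(D)-\Delta(G)+O(\sqrt{\Delta(G)})$. By (1), its resolution on this set is $O(1)$.

The gain of one arrow exceeds $L$ by $\sqrt d$ times a smooth function of the table. That function takes both signs near a product of two non-uniform bits. So no choice of $\lambda$ brings the error below order $\sqrt d$. The precision of Theorem 1 therefore depends on distributions at or near the boundary.

**Unequal sample spaces.** Suppose that $a$ and $b$ each have more than $R=|\mathbf X_{N\setminus\{a,b\}}|$ values. Whenever they are adjacent, add to $\mathsf{MLL}$ a bonus equal to $d$ times the squared Euclidean distance of $\hat P_{ab}$ from the matrices of rank at most $R$.

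If a correct graph leaves them non-adjacent, then $P_{ab}$ has rank at most $R$ and the bonus is $O_P(1)$. The resolution therefore remains $O(1)$, although the bonus is of order $d$ for some distributions.

## Conclusions

For decomposable order-invariant metrics, under the conditions of Theorem 1:

- the resolution of a metric and its distance from a multiple of the maximized log-likelihood have the same order;
- the data vector is determined, as far as comparisons of graphs are concerned, up to scale and a term of that order;
- every step of local search is a likelihood ratio comparison, up to a term of that order;
- the influence of one record, relative to the scale, must grow like $\ln(d/\rho)$.

The constants obtained here are not explicit, because Observation 6 uses compactness. Their dependence on $k$ and $r$, the least number of variables needed, and the analogue for Gaussian data remain open.

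## Literature

- J. Aczél, B. Forte, C.T. Ng: Why the Shannon and Hartley entropies are 'natural', *Advances in Applied Probability* 6 (1974) 131–146.
- M. Blum, M. Luby, R. Rubinfeld: Self-testing/correcting with applications to numerical problems, *Journal of Computer and System Sciences* 47 (1993) 549–595.
- D.M. Chickering: Optimal structure identification with greedy search, *Journal of Machine Learning Research* 3 (2002) 507–554.
- R.G. Cowell: Conditions under which conditional independence and scoring methods lead to identical selection of Bayesian network models, *Uncertainty in Artificial Intelligence* (2001), arXiv:1301.2262.
- F. Ergün, S.R. Kumar, R. Rubinfeld: Checking approximate computations of polynomials and functional equations, *SIAM Journal on Computing* 31 (2001) 550–576.
- D.M.A. Haughton: On the choice of a model to fit data from an exponential family, *Annals of Statistics* 16 (1988) 342–355.
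- D.H. Hyers: On the stability of the linear functional equation, *Proceedings of the National Academy of Sciences* 27 (1941) 222–224.
- J. Jiao, T.A. Courtade, K. Venkat, T. Weissman: Justification of logarithmic loss via the benefit of side information, *IEEE Transactions on Information Theory* 61 (2015) 5357–5365.
- G. Schwarz: Estimating the dimension of a model, *Annals of Statistics* 6 (1978) 461–464.
- M. Studený: An algebraic approach to learning Bayesian networks, Seventh Valencia International Meeting on Bayesian Statistics, Tenerife 2002.
- H. Tverberg: A new derivation of the information function, *Mathematica Scandinavica* 6 (1958) 297–298.
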